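# Dynamic Trading with Transaction Costs: A Proof by Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the Gârleanu–Pedersen trading rule for a mean-variance investor with linear return predictors and quadratic transaction costs. We assume positive-definite risk and cost matrices, a positive discount rate, and mean-reverting alphas with a finite discounted second moment. In discrete time, the moment condition is necessary for the problem to have a finite value. The variance formula for a two-point distribution turns the dynamic problem into a separate least-squares problem for each date. This yields the closed-form rule and its uniqueness among all adapted strategies, with no Bellman equation, Euler equation, transversality condition, or admissibility check. The same argument applies in continuous time.

---

An investor who pays to trade cannot follow every revision of her forecasts. She has to decide where to move her portfolio and how fast. Gârleanu and Pedersen (2009, henceforth GP) answer both questions for a mean-variance investor with quadratic costs and mean-reverting predictors. Each period, the investor closes a fixed part of the gap between her holdings and a target, and the target favors signals that last.

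This paper asks how little is needed to prove that result. We treat GP's main theorem, their Proposition 1, with any number of securities and predictors and arbitrary positive-definite risk and cost matrices. We make explicit one condition that GP leave unstated: the alphas must have a finite discounted second moment. Without it, the investor's value is infinite.

The idea is to compare two investors. The first pays quadratic costs and moves a fraction $\theta$ of the way to a target each period. The second pays nothing, but is allowed to trade only with probability $\theta$ each period, in which case she jumps to the target. On average they hold the same position. The second bears extra risk because her position is random, and for one value of $\theta$ this risk equals the first investor's trading costs exactly. The second investor's problem is easy. Each choice is erased by the next, so she picks the position closest, in mean square, to the frictionless positions over her holding period.

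Three strands of literature are related. The first uses dynamic programming. GP conjecture a quadratic value function and solve the resulting matrix equations; see also Gârleanu and Pedersen (2013), where the target is written as an average of expected future Markowitz portfolios. The shortest complete discrete-time proof that we know is the classical completion of squares, as written out by Molnár (2026, Theorem 1) for costs proportional to risk. That proof supplies a value function, checks a one-period identity for it, shows that a boundary term vanishes for admissible strategies, and shows that the proposed rule is admissible.

A second strand works with first-order conditions and their factorization, as in Kennan (1979) and Hansen and Sargent (1980). For continuous-time trading, see Bank, Soner, and Voß (2017), Bouchard, Fukasawa, Herdegen, and Muhle-Karbe (2018), and Baldacci, Benveniste, and Ritter (2022). Smerlak (2026) reduces stationary trading problems to prediction problems by Wiener–Hopf factorization. Our change of variables is the causal factor in that approach, and our final sum of squares is the one that completing the square also produces.

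The third strand is the source of our idea. Rotemberg (1987) observed that quadratic price-adjustment costs and the random adjustment dates of Calvo (1983) generate the same aggregate dynamics. Woodford (2003, Chapter 6) derives a recursion that converts discounted price dispersion into discounted squared inflation, and Nisticò (2007) compares the welfare losses of the two models. Bacchetta, van Wincoop, and Young (2023) study portfolio choice at random dates.

Our contribution is to use the Calvo–Rotemberg equivalence, in an exact path-by-path form, as the proof of optimality. We have not seen it used this way. None of the four steps of the verification argument is then needed, and neither is a function space or an operator inverse. What remains is a variance formula, an exchange of two nonnegative sums, and the fact that a mean minimizes squared error. A standard change of basis, which would serve the other proofs equally well, handles many securities.

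Section 1 states the discrete-time results, Section 2 treats continuous time, and Section 3 concludes. All proofs are in the Appendix.

## 1 Discrete-Time Model

### 1.1 Framework

There are $S$ securities and $K$ predictors. At dates $t=0,1,\dots$, expected excess returns are

$$\alpha_t=Bf_t,\qquad f_{t+1}=(I-\Phi)f_t+\varepsilon_{t+1},\tag{1}$$

where the shocks have conditional mean zero and a constant finite variance. GP take $\Phi$ to be positive definite. We need only that it has no negative real eigenvalue.

Let $\rho\in(0,1)$, $\delta=1-\rho$, and $\gamma>0$, and let $\Sigma$ and $\Lambda$ be symmetric positive-definite matrices. Given $x_{-1}$ and $f_0$, the investor maximizes

$$E\sum_{t\ge0}\delta^t\Big(x_t^\top\alpha_t-\frac\gamma2x_t^\top\Sigma x_t-\frac12\Delta x_t^\top\Lambda\Delta x_t\Big),\qquad \Delta x_t=x_t-x_{t-1}.\tag{2}$$

A strategy is any adapted process $x$, with no restriction on its growth or integrability. We write $V(x_{-1},f_0)$ for the supremum. We assume that, for every $f_0$,

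$$E\sum_{t\ge0}\delta^t|\alpha_t|^2<\infty.\tag{3}$$

This holds if the eigenvalues of $I-\Phi$ have modulus below $\delta^{-1/2}$, which covers stationary and constant predictors. If it fails, then $V=+\infty$, as shown in the Appendix.

Let $m_t=(\gamma\Sigma)^{-1}\alpha_t$ be the frictionless portfolio. The objective (2) equals the finite constant $\frac\gamma2E\sum_t\delta^tm_t^\top\Sigma m_t$ minus one half of the loss

$$L(x)=E\sum_{t\ge0}\delta^t\Big[\gamma(x_t-m_t)^\top\Sigma(x_t-m_t)+\Delta x_t^\top\Lambda\Delta x_t\Big]\in[0,\infty].\tag{4}$$

Thus (2) is defined for every strategy, and the task is to minimize $L$.

### 1.2 Solution and Results

Set $M=\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$ and define

$$A_{xx}=\Lambda^{1/2}\left[\Big(\frac\gamma\delta M+\frac{(\rho I+\gamma M)^2}{4\delta^2}\Big)^{1/2}-\frac{\rho I+\gamma M}{2\delta}\right]\Lambda^{1/2},\tag{5}$$

$$\operatorname{vec}(A_{xf})=\big(I-\delta(I-\Phi)^\top\otimes P\big)^{-1}\operatorname{vec}(PB),\qquad P=I-A_{xx}\Lambda^{-1}.\tag{6}$$

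**Proposition 1** *Under the assumptions of Section 1.1, $A_{xx}$ is positive definite, the inverse in (6) exists, and the almost surely unique optimal strategy is*

$$x_t=(I-\Lambda^{-1}A_{xx})x_{t-1}+\Lambda^{-1}A_{xx}\,\mathrm{target}_t,\qquad \mathrm{target}_t=A_{xx}^{-1}A_{xf}f_t.\tag{7}$$

*Equivalently,*

$$x_t=(\Lambda+\gamma\Sigma+\delta A_{xx})^{-1}\big[\Lambda x_{t-1}+\gamma\Sigma m_t+\delta A_{xx}E_t(\mathrm{target}_{t+1})\big],\tag{8}$$

*where $E_t(\mathrm{target}_{t+1})=A_{xx}^{-1}A_{xf}(I-\Phi)f_t$. Moreover, $V(x,f)=V(0,f)-\frac12x^\top A_{xx}x+x^\top A_{xf}f$.*

This is GP's Proposition 1. Equations (5) and (6) are their (A.12) and (A.19). Their statement points to (A.13), a rearrangement of (A.12), but the rearrangement is valid only when $\Lambda$ and $\Sigma$ commute (see the Appendix). The form (5) is correct in general.

GP's Propositions 2 and 3 are the following special case.

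**Proposition 2** *If, in addition, $\Lambda=\lambda\Sigma$, then $A_{xx}=a\Sigma$, where*

$$a=\frac{\sqrt{(\gamma+\lambda\rho)^2+4\gamma\lambda\delta}-(\gamma+\lambda\rho)}{2\delta}\in(0,\lambda),\qquad \mathrm{target}_t=(\gamma\Sigma)^{-1}B\Big(I+\frac{a\delta}\gamma\Phi\Big)^{-1}f_t.$$

*The optimal portfolio is*

$$x_t=\Big(1-\frac a\lambda\Big)x_{t-1}+\frac a\lambda\,\mathrm{target}_t=\frac{\lambda x_{t-1}+\gamma m_t+\delta aE_t(\mathrm{target}_{t+1})}{\lambda+\gamma+\delta a}.$$

*For diagonal $\Phi$, the target is the frictionless portfolio with predictor $i$ divided by $1+a\delta\Phi_{ii}/\gamma$.*

### 1.3 Trading Costs as Random Trading Dates

Both propositions come from one fact about a single security. Normalize $\Lambda=1$ and write $g=\gamma\Sigma>0$. Let $\theta\in(0,1)$ and $k=1-\theta$ solve

$$\theta(1-\delta k)=gk.\tag{9}$$

Equation (9) reads $\delta\theta^2+(\rho+g)\theta-g=0$. This quadratic is negative at $0$ and positive at $1$, so it has exactly one positive root, which lies in $(0,1)$.

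Every strategy can be written as

$$x_t=kx_{t-1}+\theta y_t,\qquad\text{with } y_t=x_{t-1}+\Delta x_t/\theta.\tag{10}$$

This is a one-to-one correspondence between adapted processes $x$ and adapted processes $y$, so it restricts nothing. Finally, let

$$w_j=(1-\delta k)(\delta k)^j,\qquad F_s(z)=\sum_{j\ge0}w_j(z-m_{s+j})^2.$$

The weights $w_j$ sum to one, and $F_s(z)$ is the average tracking error from holding $z$ starting at date $s$.

**Proposition 3** *Let $m$ be any real adapted process with $E\sum_t\delta^tm_t^2<\infty$. For every strategy and along every path,*

$$\sum_{t\ge0}\delta^t\big[g(x_t-m_t)^2+(\Delta x_t)^2\big]=\theta F_0(x_{-1})+\frac{\theta^2}k\sum_{s\ge0}\delta^sF_s(y_s).\tag{11}$$

*The expected loss has a finite minimum, attained exactly when, almost surely for all $s$,*

$$y_s=\bar y_s:=\sum_{j\ge0}w_jE_s(m_{s+j}).\tag{12}$$

On the left of (11), trading costs link each decision to its neighbors. On the right, each decision $y_s$ appears in one term only.

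The right side is the tracking loss of the investor who trades for free at random dates. A position that she takes at date $s$ is still in place $j$ periods later with probability $k^j$, and the loss at that date is discounted by $\delta^j$. This explains the weights $w_j$. The proof does not rely on the interpretation.

**Example: Alpha decay.** Suppose that $E_s(m_{s+j})=(1-\phi)^jm_s$ with $0\le\phi\le1$. Then (12) and (9) give

$$\bar y_s=m_s\sum_jw_j(1-\phi)^j=\frac{m_s}{1+\phi\delta\theta/g}.$$

GP's discount for alpha decay is therefore the average fraction of the signal that survives over the random holding period.

## 2 Continuous-Time Model

Now let $\alpha_t=Bf_t$ and $df_t=-\Phi f_t\,dt+d\varepsilon_t$, where $\varepsilon$ is a right-continuous martingale with constant finite variance rate. Given $x_0$, the investor chooses a progressively measurable trading rate $\tau_t=dx_t/dt$ with locally square-integrable paths. She maximizes

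$$E\int_0^\infty e^{-\rho t}\Big(x_t^\top\alpha_t-\frac\gamma2x_t^\top\Sigma x_t-\frac12\tau_t^\top\Lambda\tau_t\Big)dt,\qquad\rho>0.$$

We keep the assumptions on $\gamma$, $\Sigma$, $\Lambda$, and $\Phi$. In place of (3), we assume $E\int_0^\infty e^{-\rho t}|\alpha_t|^2dt<\infty$ for every $f_0$. This is automatic when $\Phi$ is positive definite.

**Proposition 4** *Under these assumptions, the optimal trading rate is unique up to null sets and equals $\tau_t=\Lambda^{-1}A_{xx}(\mathrm{target}_t-x_t)$, with $\mathrm{target}_t=A_{xx}^{-1}A_{xf}f_t$, where now*

$$A_{xx}=-\frac\rho2\Lambda+\Lambda^{1/2}\Big(\gamma M+\frac{\rho^2}4I\Big)^{1/2}\Lambda^{1/2}$$

*is positive definite and*

$$\operatorname{vec}(A_{xf})=\big(\rho I+\Phi^\top\otimes I_S+I_K\otimes(A_{xx}\Lambda^{-1})\big)^{-1}\operatorname{vec}(B).$$

*If $\Lambda=\lambda\Sigma$, the trading speed is $a/\lambda$ with $a=\frac12\big(\sqrt{\rho^2\lambda^2+4\gamma\lambda}-\rho\lambda\big)$. The speed increases in $\gamma/\lambda$, and $\mathrm{target}_t=(\gamma\Sigma)^{-1}B(I+a\Phi/\gamma)^{-1}f_t$.*

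These are GP's Propositions 4 and 5, with two misprints corrected. Their (35) has $\rho/4$ in place of $\rho^2/4$, and their (36) interchanges $I_S$ and $I_K$.

## 3 Conclusion

In the GP model, a quadratic trading cost acts exactly like a random wait between trades. The trading speed is the rate that makes the two frictions equally costly, and the target is the least-squares forecast of the frictionless portfolio over the wait. All terms in the comparison are nonnegative, which is why no condition at infinity has to be checked. The argument concerns transitory costs, and we do not address GP's extension to persistent price impact.

## A Proofs and Further Analysis

**Proof of Proposition 3.** Consider the distribution with mass $k$ at $x_{s-1}$ and mass $\theta$ at $y_s$. By (10), its mean is $x_s$ and its variance is $k\theta(y_s-x_{s-1})^2=\frac k\theta(\Delta x_s)^2$. Hence, for every number $c$,

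$$(x_s-c)^2+\frac k\theta(\Delta x_s)^2=k(x_{s-1}-c)^2+\theta(y_s-c)^2.$$

Multiply by $k^{t-s}$ and add over $s=0,\dots,t$. The intermediate positions cancel, leaving

$$(x_t-c)^2+\frac k\theta\sum_{s=0}^tk^{t-s}(\Delta x_s)^2=k^{t+1}(x_{-1}-c)^2+\theta\sum_{s=0}^tk^{t-s}(y_s-c)^2.$$

Put $c=m_t$, multiply by $g\delta^t$, and sum over $t$. All terms are nonnegative, so we may sum over $t\ge s$ first:

$$g\sum_t\delta^t(x_t-m_t)^2+\frac{gk}{\theta(1-\delta k)}\sum_s\delta^s(\Delta x_s)^2=\frac{gk}{1-\delta k}F_0(x_{-1})+\frac{g\theta}{1-\delta k}\sum_s\delta^sF_s(y_s).$$

By (9), the three fractions equal $1$, $\theta$, and $\theta^2/k$. This is (11).

Next, $\sum_jw_jE(m_{s+j}^2)<\infty$ because $k<1$. For any $z$ known at date $s$, mean squared error is squared bias plus variance:

$$E_sF_s(z)=(z-\bar y_s)^2+E_sF_s(\bar y_s).\tag{13}$$

(The variable $z$ is a constant under $E_s$ and need not be integrable.) Let $x^*$ be the strategy with $y=\bar y$. Taking expectations in (11) and using (13) gives

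$$L(x)=L(x^*)+\frac{\theta^2}k\sum_s\delta^sE(y_s-\bar y_s)^2.$$

Thus $x^*$ is optimal. Its loss is finite, since it is at most the loss from never trading. Every other strategy therefore does strictly worse. ∎

**Proof of Propositions 1 and 2.** Write $\gamma M=O\operatorname{diag}(g_i)O^\top$ with $O$ orthogonal and $g_i>0$, and set $U=O^\top\Lambda^{1/2}$. Let $\theta_i$ and $k_i$ solve (9) for $g=g_i$. The quadratic formula shows that the bracket in (5) is $O\operatorname{diag}(\theta_i)O^\top$. Hence

$$\Lambda=U^\top U,\qquad\gamma\Sigma=U^\top\operatorname{diag}(g_i)U,\qquad A_{xx}=U^\top\operatorname{diag}(\theta_i)U.\tag{14}$$

In particular, $A_{xx}$ is positive definite and $P=U^\top\operatorname{diag}(k_i)U^{-\top}$.

In the coordinates $Ux_t$ and $Um_t$, the loss (4) is a sum of $S$ single-security losses, and the coordinates can be chosen separately. Proposition 3 applies to each. The unique optimum is therefore

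$$Ux_t=\operatorname{diag}(k_i)Ux_{t-1}+\operatorname{diag}(\theta_i)\bar y_t,$$

where $\bar y_t$ now stacks the $S$ solutions (12). This is the rule in (7) with $\mathrm{target}_t=U^{-1}\bar y_t$. Optimality is proved, and it remains to match the formulas.

*The target.* By (9), $\theta w_j=g\delta^jk^{j+1}$ in each coordinate. Also $\operatorname{diag}(g_i)Um_t=U^{-\top}\alpha_t$. Therefore

$$A_{xx}\,\mathrm{target}_t=U^\top\operatorname{diag}(\theta_i)\bar y_t=\sum_{j\ge0}\delta^jP^{j+1}E_t(\alpha_{t+j})=\Big[\sum_{j\ge0}\delta^jP^{j+1}B(I-\Phi)^j\Big]f_t.$$

The matrix series converges because the series for $\bar y_0$ does for every $f_0$. Call its sum $A_{xf}$. Splitting off the first term gives

$$A_{xf}=PB+\delta PA_{xf}(I-\Phi).\tag{15}$$

Since $\operatorname{vec}(XYZ)=(Z^\top\otimes X)\operatorname{vec}(Y)$, this is (6). The matrix inverted there has eigenvalues $1-\delta k_i(1-\phi)$, where $\phi$ ranges over the eigenvalues of $\Phi$. Such a number can vanish only if $\phi$ is real and negative, which is excluded.

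*Equation (8).* In each coordinate, (12) gives $\bar y_t=(1-\delta k)m_t+\delta kE_t(\bar y_{t+1})$. Substitute this into $x_t=kx_{t-1}+\theta\bar y_t$ and divide by $k$. By (9), $\theta(1-\delta k)/k=g$ and $1/k=1+g+\delta\theta$, so

$$(1+g+\delta\theta)x_t=x_{t-1}+gm_t+\delta\theta E_t(\bar y_{t+1}).$$

Stacking the coordinates and multiplying by $U^\top$ gives (8), by (14).

*The value.* In each coordinate, the initial position enters the minimized loss only through the first term on the right of (11). By (13), that term has expectation $\theta(x_{-1}-\bar y_0)^2$ plus a quantity independent of $x_{-1}$. Summing over coordinates, $V(x,f)$ equals $-\frac12(x-\mathrm{target}_0)^\top A_{xx}(x-\mathrm{target}_0)$ plus a quantity independent of $x$, as claimed.

*Proportional costs.* If $\Lambda=\lambda\Sigma$, every $g_i$ equals $\gamma/\lambda$. Then $A_{xx}=a\Sigma$ with $a=\lambda\theta$, and $P=kI$. Since $k/(1-\delta k)=\theta/g=a/\gamma$, equation (15) becomes $A_{xf}(I+a\delta\Phi/\gamma)=(a/\gamma)B$. Substituting into (7) and (8) proves Proposition 2. ∎

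**Proof of Proposition 4.** As before, it suffices to minimize the tracking loss, and the coordinates $Ux$ reduce the problem to one security. Let $\theta>0$ solve $\theta(\theta+\rho)=g$, and set $y_t=x_t+\tau_t/\theta$. For every number $c$ and almost every $s$,

$$\frac d{ds}\big[e^{\theta s}(x_s-c)^2\big]=e^{\theta s}\big[\theta(y_s-c)^2-\tau_s^2/\theta\big].$$

Integrating from $0$ to $t$ gives

$$(x_t-c)^2+\frac1\theta\int_0^te^{-\theta(t-s)}\tau_s^2\,ds=e^{-\theta t}(x_0-c)^2+\theta\int_0^te^{-\theta(t-s)}(y_s-c)^2ds.$$

Put $c=m_t$, multiply by $ge^{-\rho t}$, integrate over $t$, and exchange the nonnegative integrals. With $w(u)=(\rho+\theta)e^{-(\rho+\theta)u}$ and $F_s(z)=\int_0^\infty w(u)(z-m_{s+u})^2du$, we obtain

$$\int_0^\infty e^{-\rho t}\big[g(x_t-m_t)^2+\tau_t^2\big]dt=\theta F_0(x_0)+\theta^2\int_0^\infty e^{-\rho s}F_s(y_s)\,ds.$$

Equation (13) holds with $\bar y_s=\int_0^\infty w(u)E_s(m_{s+u})\,du$. This process is linear in $f_s$, so its paths are locally bounded and $\tau_t=\theta(\bar y_t-x_t)$ defines a strategy. It is optimal by (13), and unique because never trading has finite loss.

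Returning to $S$ securities, $A_{xx}=U^\top\operatorname{diag}(\theta_i)U$ is the stated matrix, since $\theta_i=(g_i+\rho^2/4)^{1/2}-\rho/2$. Using $\theta w(u)=ge^{-(\rho+\theta)u}$, we get $A_{xx}\,\mathrm{target}_t=A_{xf}f_t$ with

$$A_{xf}=\int_0^\infty e^{-(\rho I+A_{xx}\Lambda^{-1})u}Be^{-\Phi u}\,du.$$

The integrand is integrable by the moment assumption. So is its derivative, and hence the integrand tends to zero. Integrating the derivative gives

$$(\rho I+A_{xx}\Lambda^{-1})A_{xf}+A_{xf}\Phi=B.$$

Vectorizing yields the stated formula, in which the matrix has nonzero eigenvalues $\rho+\theta_i+\phi$. If $\Lambda=\lambda\Sigma$, then $\theta=a/\lambda$ increases in $g=\gamma/\lambda$, and $\rho+\theta=\gamma/a$. This gives the last claims. ∎

The two remarks below concern the statement of the theorem and are not used in its proof.

**Necessity of (3).** Let $N_T=\sum_{t\le T}\delta^tE|\alpha_t|^2$. Consider the strategy $x_t=\eta\alpha_t$ for $t\le T$ and $x_t=0$ afterward. Since $|\Delta x_t|^2\le2|x_t|^2+2|x_{t-1}|^2$, its objective is at least $(\eta-C\eta^2)N_T-C'$, for positive constants $C,C'$ independent of $\eta$ and $T$. Take $\eta=1/(2C)$. If (3) fails, then $N_T\to\infty$ and $V=+\infty$.

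**GP's equation (A.13).** Let $X$ be the matrix under the inner square root in (5). GP's (A.13) replaces $\Lambda^{1/2}X^{1/2}\Lambda^{1/2}$ by $(\Lambda X\Lambda)^{1/2}$. The two agree if $\Lambda$ and $\Sigma$ commute.

Conversely, suppose that they agree. Squaring shows that $Y=X^{1/2}\Lambda^{1/2}$ satisfies $YY^\top=Y^\top Y$. The matrix $Y$ is also similar to $\Lambda^{1/4}X^{1/2}\Lambda^{1/4}$, so its eigenvalues are real. A real normal matrix with real eigenvalues is symmetric, and so $X^{1/2}$ commutes with $\Lambda^{1/2}$. Because $X^{1/2}$ is a strictly increasing function of $M$, the matrix $M$ commutes with $\Lambda^{1/2}$ too. Hence $\Sigma=\Lambda^{1/2}M\Lambda^{1/2}$ commutes with $\Lambda$.
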